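\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\goal}{\mathtt{goal}}
\newcommand{\search}{\mathtt{search}}
\newcommand{\lin}{\mathtt{line}}
\newcommand{\Hom}{\mathrm{Hom}}
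\newcommand{\sld}{\mathrm{sld}}
\newcommand{\tab}{\mathrm{tab}}
\newcommand{\ob}{\mathrm{ob}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\isset}{\mathrm{set}}

\title{The Queries with Short Refutations in Function-Free\\ Extensional Higher-Order Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charalambidis, Handjopoulos, Rondogiannis and Wadge gave an SLD-resolution procedure for extensional higher-order logic programs. We determine what this procedure can prove in polynomially many steps, for programs without function symbols or individual constants that are run on finite unordered databases. A Boolean query has such a program, of some order, with refutations of polynomial length if and only if it is in NP and satisfies one further condition: for every member $A$ and every non-member $B$, the absence of a homomorphism from $A$ to $B$ has a Frege proof of constant depth whose size is polynomial in $|A|$ and elementary in $|B|$. The characterization extends to every length bound larger than the size of the database. It follows that every homomorphism-closed query in NP has a program with polynomial refutations on databases of bounded treewidth and, for each $k$, a program that polynomially simulates all its programs of order $k$. The elementary dependence on $|B|$ is sharp.
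\end{abstract}

\section{Introduction}

A logic programmer who needs to remember a growing collection of objects usually builds a term, such as a list. In a higher-order language one can build a predicate instead. Warren~\cite{War82} pointed out that the second technique can be reduced to the first. This paper is about the opposite direction: how much can be done efficiently with predicates alone?

We study the question for the language $\HH$ of Charalambidis, Handjopoulos, Rondogiannis and Wadge~\cite{CHRW13}, which develops a proposal of Wadge~\cite{Wad91}. This language is \emph{extensional}: a program can call a predicate that it has received, but it cannot take that predicate apart.

As an example, let a fact $\mathtt{waits}\;a\;b\;c$ say that process $a$ can start once $b$ or $c$ has finished. A deadlock is a non-empty set of processes each of which waits in this way for two members of the set. The following program detects deadlocks:
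\[
\begin{array}{lcl}
\goal &\leftarrow& \exists\X\,(\mathtt{collect}\;(\lambda\Y.\,\Y\approx\X)\;(\lambda\QQ.\,\QQ\,\X))\\
\mathtt{collect}\;\mathsf{In}\;\mathsf{All} &\leftarrow& \exists\X\,(\mathtt{collect}\;(\lambda\Y.\,\mathsf{In}\,\Y\vee\Y\approx\X)\;(\lambda\QQ.\,\mathsf{All}\,\QQ\wedge\QQ\,\X))\\
\mathtt{collect}\;\mathsf{In}\;\mathsf{All} &\leftarrow& \mathsf{All}\,(\lambda\X.\,\exists\Y\exists\Z\,(\mathtt{waits}\,\X\,\Y\,\Z\wedge\mathsf{In}\,\Y\wedge\mathsf{In}\,\Z))
\end{array}
\]
A deadlock of $n$ processes yields a refutation with $O(n^2)$ steps, whereas no first-order program without function symbols expresses this query~\cite{BK10}.

Function-free higher-order programs are known to be very expressive. On ordered databases, those of order $k+1$ capture $k$-EXPTIME~\cite{CNR19}. But neither this result nor the completeness theorem of~\cite{CHRW13} tells us for which queries on arbitrary databases the refutations can be kept short. Call a query \emph{feasible} if some function-free program defines it and has a refutation of polynomial length for every database that it accepts. A feasible query is in NP, and it is closed under homomorphisms because $\HH$ has neither negation nor inequality. We identify exactly what else is needed.

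\medskip
\noindent\textbf{Contributions:} Throughout, queries are Boolean, databases are finite, and programs contain no function symbols and no individual constants. We measure the length of the shortest refutation, not the time needed to find it. The order of a program is unrestricted unless we say otherwise.

Our main contribution is a characterization of the feasible queries. Let $\Hom(A,B)$ be the usual set of propositional clauses stating that there is a homomorphism from $A$ to $B$, and let $\exp_j$ be the $j$-fold exponential.
\begin{quote}
\emph{A query $\Q$ is feasible if and only if it is in NP and there are $d$ and $j$ such that, for all $A\in\Q$ and $B\notin\Q$, the clauses $\Hom(A,B)$ have a Frege refutation of depth $d$ and size at most $\exp_j(|B|)\cdot(|A|+1)^{O(1)}$.}
\end{quote}
No algorithm for producing the Frege refutations is assumed. Theorem~\ref{main} proves the characterization for an arbitrary length bound $\ell(A)>|A|$, in which case one must add that $\Q$ is decidable in elementary time. The hard direction is the construction of a single program. It shows that, apart from the length of certificates, the only obstacle to short refutations comes from non-members that are tiny compared with the refutation.

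Our second contribution consists of three consequences that do not mention propositional proofs. Let $\Q$ be any homomorphism-closed query in NP.
\begin{itemize}
\item Some program for $\Q$ has refutations of length $((n+1)\cdot(w+1)!)^{O(1)}$ on the members of $\Q$ with $n$ elements and treewidth $w$. The same result gives a converse of Warren's reduction on databases of bounded treewidth.
\item If $\Q$ is preserved by an existential pebble game, then $\Q$ is feasible.
\item For each $k$, a single program for $\Q$, possibly of order greater than $k$, polynomially simulates all programs of order $k$ for $\Q$ on every database.
\end{itemize}

Our final contribution shows that the dependence on $|B|$ is the right one. We give a family of homomorphism-closed NP queries $\Q_f$, indexed by suitably constructible functions $f$, such that $\Q_f$ is feasible exactly when $f$ has an elementary bound. For each fixed non-member $B$ the relevant Frege refutations have constant size, so no single $B$ reveals the difference.

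Section~\ref{overview} explains the ideas, and Section~\ref{defs} gives the definitions and the main theorem. Section~\ref{necessity} proves that the conditions are necessary. Sections~\ref{sets} and~\ref{sufficiency} prove that they are sufficient. Section~\ref{consequences} derives the consequences, and Sections~\ref{related} and~\ref{future} discuss related and future work. The two proofs that deal with individual resolution steps are given in the appendices.

\section{The Construction: an Intuitive Overview}\label{overview}

Suppose that $A\in\Q$ has a certificate of length $s$. We would like a program to guess the certificate and check it. For this it needs $s$ memory addresses that it can tell apart. Very little is required to obtain them: from $m$ objects known to be distinct we get $\exp_J(m)$ addresses by forming sets, sets of sets, and so on, $J$ times.

The trouble is that a program never learns that two individuals are distinct. A refutation for $A$ remains a refutation when elements of $A$ are identified, so it has to be a correct argument for every homomorphic image of $A$. For a large image there are enough distinct objects, but we do not know which they are. Trying all $m$-tuples costs $|A|^m$ steps, which is not polynomial because $m$ must grow. For a tiny image there are too few objects to store the certificate.

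We handle both cases by one search. The program collects a set $W$ of individuals and starts with $U=W$. It repeatedly splits $U$ into two parts, and it is obliged to continue with each part in two ways: once assuming that the part is all of $U$, and once assuming that it is a proper subset. In the second case it records $U$. Along the branch that always takes the larger part and always makes the true assumption, the recorded sets are distinct. Moreover, if $m$ sets have been recorded when $U$ becomes a singleton, then
\[ |W|\le 2^m. \]
So at the end of this branch the program has $m$ distinct objects \emph{and} a bound on the size of $W$. With even splits, the whole search has only $O(|A|^2)$ branches.

Each branch may be closed in one of two ways. If $m$ is large, the program checks the certificate. If $m$ is small, it lists all databases $B$ with at most $2^m$ elements. For each of them it checks either that $B\in\Q$, or that the database on $W$ has no homomorphism to $B$. The latter check reads a Frege refutation of constant depth, which can be done without ever knowing that two individuals differ. On the truthful branch the database on $W$ is one of the listed ones, so it belongs to $\Q$.

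The Frege refutations cannot be avoided. In a resolution proof each predicate argument is called only finitely often, so it can be replaced by a compact element of the semantics of~\cite{CHRW13}. Compact elements of a fixed type are nested sets of fixed depth. What becomes of them under an unknown homomorphism is therefore described by formulas of fixed depth.

\section{Programs, Queries and Proofs}\label{defs}

\subsection{The Function-Free Fragment of $\HH$}

The \emph{argument types} and the \emph{predicate types} are given by $\rho::=\iota\mid\pi$ and $\pi::=o\mid\rho\to\pi$. The type $\iota$ has order $0$. The order of $\rho_1\to\dots\to\rho_m\to o$ is the least positive integer greater than the orders of all the $\rho_i$.

Expressions are built from typed variables, predicate constants and the truth values $\mathsf 0,\mathsf 1$. The constructors are application, $\lambda$-abstraction, the connectives $\bigwedge_\pi$ and $\bigvee_\pi$, equality $\approx$ of individuals, and existential quantification over any argument type. A \emph{formula} is an expression of type $o$. A clause is $\p\leftarrow\E$, where $\E$ is closed and has the type of $\p$. We write $\p\,\bar\V\leftarrow\E$ for $\p\leftarrow\lambda\bar\V.\E$.

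Fix finitely many \emph{input predicates} $\rr$, each taking one or more individuals. A \emph{database} $A$ is a non-empty finite set, with $|A|$ elements, together with a relation $\rr^A$ for each input predicate. The tuples in these relations are its \emph{facts}. A \emph{homomorphism} is a map between databases that preserves facts. We write $A|W$ for the restriction of $A$ to a non-empty subset $W$. A \emph{query} is a class of databases closed under isomorphism.

\begin{definition}
A \emph{program} is a finite set of clauses without function symbols or individual constants, in which no input predicate is a head. It has a distinguished predicate $\goal$ of type $o$. Its \emph{order} is the largest order of its predicate constants.
\end{definition}

Over a database $A$ we have $\sem\iota=A$ with the discrete order, $\sem o=\{0,1\}$, and $\sem{\rho\to\pi}$ is the lattice of monotonic functions. This is the semantics of~\cite{CHRW13} for the universe $A$: the lattices are finite, so all their elements are compact and application is ordinary application. The value $\sem\E_s(I)$ of an expression is monotonic in the state $s$ and in the interpretation $I$. Interpretations will always give an input predicate $\rr$ the value $\rr^A$. A program \emph{accepts} $A$ if $\goal$ is true in its minimum model over $A$. It \emph{defines} the query that consists of the accepted databases.

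Let $\PP_A$ be the program $\PP$ extended by a clause $\rr\,\bar\X\leftarrow\X_1\approx a_1\wedge\dots\wedge\X_m\approx a_m$ for each fact of $A$. We use the SLD-resolution of~\cite{CHRW13} without change. One step acts on one conjunct of the goal. It unfolds a predicate constant, instantiates a predicate variable by a basic template, performs a head $\beta$-reduction, chooses a disjunct, distributes arguments over $\bigwedge_\pi$, drops an existential quantifier, solves an equation by a most general unifier, or deletes a solved conjunct $\Box=\mathsf 1$. We write $\sld_\PP(A)$ for the least length of a refutation of $\leftarrow\goal$ from $\PP_A$, and $\infty$ if there is none.

\subsection{Basic Objects and Tables}

SLD-resolution may prove the same call many times. We also consider proofs in which a call is established once and is then available for all extensionally larger arguments. The arguments are written in a notation that corresponds to the closed basic expressions of~\cite{CHRW13}.

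\begin{definition}
A \emph{basic object} of type $\iota$ is an element $a\in A$, with value $[a]=a$. A basic object $b$ of type $\rho_1\to\dots\to\rho_m\to o$ is a finite set of $m$-tuples of basic objects of types $\rho_1,\dots,\rho_m$. Its value $[b]$ is true of $d_1,\dots,d_m$ iff some $t\in b$ satisfies $[t_i]\sqsubseteq d_i$ for all $i$.
\end{definition}

We write $[t]$ for the tuple of the values $[t_i]$. For a monotonic $f$ of the type of $b$,
\begin{equation}\label{below}
[b]\sqsubseteq f\quad\text{iff}\quad f\,[t]=1\text{ for every }t\in b.
\end{equation}

\begin{definition}
A \emph{table} for $\PP$ over $A$ is a sequence of entries $(\p_i,t_i)$, the last of which is $(\goal,())$. Here $\p_i$ is a non-input predicate and $t_i$ is a tuple of basic objects for its arguments. Each entry must have a clause $\p_i\leftarrow\E$ in $\PP$ such that $\sem\E(I)\,[t_i]=1$, where
\[ I(\p)=[\{t_l\mid l<i,\ \p_l=\p\}] \]
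for non-input $\p$. The \emph{size} of a table is the number of occurrences of elements, tuples and sets in it. The least size of a table is denoted by $\tab_\PP(A)$.
\end{definition}

By induction, every entry of a table is true in the minimum model. Hence a table exists only if $\PP$ accepts $A$.

\subsection{Frege Refutations}

Propositional formulas are built from variables by negation and by conjunctions $\bigwedge\Phi$ of finite sets. We identify $\neg\neg\varphi$ with $\varphi$. The \emph{depth} of a formula is the nesting depth of its conjunctions. A \emph{line} is a finite set of formulas, read as a disjunction. The \emph{axioms} are the lines
\[
\{\varphi,\neg\varphi\},\qquad \{\textstyle\bigwedge\Phi\}\cup\{\neg\varphi\mid\varphi\in\Phi\},\qquad \{\neg\textstyle\bigwedge\Phi,\varphi\}\ \text{ for }\varphi\in\Phi.
\]

\begin{definition}
For databases $A$ and $B$, the set $\Hom(A,B)$ has variables $x_{a,e}$ for $a\in A$ and $e\in B$, and consists of the following lines:
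\begin{itemize}
\item[(H1)] $\{x_{a,e}\mid e\in B\}$, for $a\in A$;
\item[(H2)] $\{\neg x_{a,e},\neg x_{a,e'}\}$, for $a\in A$ and $e\ne e'$;
\item[(H3)] $\{\neg x_{a_1,e_1},\dots,\neg x_{a_m,e_m}\}$, for $\bar a\in\rr^A$ and $\bar e\notin\rr^B$.
\end{itemize}
A \emph{Frege refutation} of $\Hom(A,B)$ is a sequence of lines over these variables that ends with the empty line. Each line $\Gamma$ includes an axiom, or includes a line of $\Hom(A,B)$, or is obtained by a \emph{cut} from earlier lines $\Gamma_1\subseteq\Gamma\cup\{\varphi\}$ and $\Gamma_2\subseteq\Gamma\cup\{\neg\varphi\}$. The refutation has \emph{depth} $d$ if all its formulas have depth at most $d$. Its \emph{size} is its number of symbols.
\end{definition}

Depth $0$ is propositional resolution. A refutation of any given depth therefore exists iff there is no homomorphism from $A$ to $B$. This system and the other usual presentations of bounded-depth Frege simulate each other with a polynomial change in size and a linear change in depth; see~\cite{Kra19}.

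\subsection{The Characterization}

Let $\exp_0(m)=m$ and $\exp_{j+1}(m)=2^{\exp_j(m)}$. A query is \emph{elementary} if it is decidable in time $\exp_j(|A|)$ for some $j$. A \emph{verifier} for $\Q$ is a polynomial-time relation between encoded databases and strings such that $A\in\Q$ iff some string is related to the encoding of $A$. Such a string, for any encoding of $A$, is a \emph{certificate} of $A$. Constants hidden by $O(1)$ never depend on the databases.

\begin{theorem}[Characterization]\label{main}
Let $\Q$ be a query, and let $\ell$ assign an integer $\ell(A)>|A|$ to each $A\in\Q$. The following are equivalent:
\begin{enumerate}
\item Some program $\PP$ defines $\Q$ and satisfies $\sld_\PP(A)\le\ell(A)^{O(1)}$ for all $A\in\Q$.
\item Some program $\PP$ defines $\Q$ and satisfies $\tab_\PP(A)\le\ell(A)^{O(1)}$ for all $A\in\Q$.
\item The following three conditions hold:
\begin{enumerate}
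\item $\Q$ is elementary;
\item for some verifier of $\Q$, every $A\in\Q$ has a certificate of length at most $\ell(A)^{O(1)}$;
\item there are $d$ and $j$ such that, for all $A\in\Q$ and $B\notin\Q$, the set $\Hom(A,B)$ has a Frege refutation of depth $d$ and size at most $\exp_j(|B|)\cdot\ell(A)^{O(1)}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

We call $\Q$ \emph{feasible} if these statements hold for $\ell(A)=|A|+1$. For this $\ell$, conditions (a) and (b) together say that $\Q$ is in NP.

\section{Necessity of the Conditions}\label{necessity}

The first lemma replaces the expressions that are passed as arguments during a refutation by basic objects. Its proof is given in Appendix~\ref{app-tables}.

\begin{lemma}\label{sld-to-table}
For every program $\PP$ we have $\tab_\PP(A)\le(\sld_\PP(A)+1)^{O(1)}$.
\end{lemma}

Tables depend only on the meanings of clause bodies, so we may normalize the bodies. By monotonicity, an existentially quantified predicate variable can be replaced by $\lambda\bar\V.\mathsf 1$. The connectives $\bigwedge_\pi$ and $\bigvee_\pi$ can be written pointwise. Passing to $\eta$-long $\beta$-normal form, we bring every clause to the shape $\p\,\bar\V\leftarrow\F$, where $\F$ is a \emph{normal formula}:
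\[
\F::=\mathsf 0\mid\mathsf 1\mid\X\approx\Y\mid\rr\,\bar\X\mid\F\wedge\F\mid\F\vee\F\mid\exists\X\,\F\mid\mathsf H\,\E_1\cdots\E_m.
\]
Here $\X,\Y$ are individual variables and $\mathsf H$ is a predicate variable or a non-input predicate. Each $\E_i$ is an individual variable or has the form $\lambda\bar\V.\F_i$ with $\F_i$ normal. In a program of order $k$, all variables now have order less than $k$.

Let $\eta$ assign basic objects to the variables and the non-input predicates. We say that $\F$ is \emph{true under $\eta$} if it is true for their values. By~\eqref{below}, the formula $\mathsf H\,\E_1\cdots\E_m$ is true under $\eta$ iff there is a $t\in\eta(\mathsf H)$ such that, for every $i$,
\begin{equation}\label{call}
\begin{array}{ll}
t_i=\eta(\E_i), &\text{if $\E_i$ is an individual variable;}\\
\F_i\text{ is true under }\eta[\bar\V\mapsto u]\text{ for all }u\in t_i, &\text{if }\E_i=\lambda\bar\V.\F_i.
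\end{array}
\end{equation}

\begin{lemma}\label{check}
For a fixed program, tables can be checked in polynomial time, and acceptance can be decided in elementary time.
\end{lemma}
\begin{proof}
Evaluate normal formulas recursively, using~\eqref{call}. The depth of the recursion depends only on the program, and its branching is linear in $|A|$ and the size of the table. For the second statement, compute the minimum model by iteration. The lattices involved have elementary size.
\end{proof}

In the next lemma it is essential that $B$ may vary and that the exponent does not depend on it.

\begin{lemma}\label{table-to-frege}
Let $\PP$ be a program of order at most $k$. There is a $c$ with the following property. If $\PP$ has a table of size $s$ over $A$ and does not accept $B$, then $\Hom(A,B)$ has a Frege refutation of depth $k-1$ and size at most $(s\cdot\exp_k(|B|))^c$.
\end{lemma}
\begin{proof}
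For a basic object $b$ over $A$ and a semantic value $e$ of the same type over $B$, we define a line $\Gamma(b,e)$ by recursion on the type. For tuples we put
\[
\Gamma(t,\bar e)=\bigcup_i\Gamma(t_i,e_i),\qquad \tau(t,\bar e)=\bigwedge\{\neg\varphi\mid\varphi\in\Gamma(t,\bar e)\}.
\]
For an individual $a$ and for an object $b$ of predicate type we put
\[
\Gamma(a,e)=\{\neg x_{a,e}\},\qquad \Gamma(b,e)=\{\tau(u,\bar f)\mid u\in b,\ e\,\bar f=0\}.
\]
Intuitively, $\tau(t,\bar e)$ says that the unknown homomorphism sends $t$ below $\bar e$. The depth of the formulas in $\Gamma(b,e)$ is at most the order of the type of $b$.

Let $M$ be the minimum model over $B$. We go through the table in order. For each entry $(\p,t)$ and each $\bar e$ with $M(\p)\,\bar e=0$ we derive $\Gamma(t,\bar e)$. Since $M(\goal)=0$, the last entry gives the empty line.

Fix an entry, and let $\eta(\mathsf q)$ be the set of tuples of the earlier entries for each non-input predicate $\mathsf q$. Let $\eta$ also assign basic objects to some variables, and let $v$ assign values over $B$ to the same variables. Write $\Gamma(\eta,v)$ for the union of the lines $\Gamma(\eta(\V),v(\V))$ over these variables.

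\smallskip
\noindent\emph{Claim.} If a normal formula $\F$ is true over $A$ under $\eta$, and false over $B$ under $v$ and $M$, then we can derive $\Gamma(\eta,v)$.

\smallskip
The claim suffices. Indeed, let $\p\,\bar\V\leftarrow\F$ justify the entry $(\p,t)$. Then $\F$ is true under $\bar\V\mapsto t$. If $M(\p)\,\bar e=0$, then $\F$ is false under $\bar\V\mapsto\bar e$, because $M$ is a model. We prove the claim by induction on $\F$, which cannot be $\mathsf 0$ or $\mathsf 1$.

\smallskip
\noindent\emph{Case 1:} $\F$ is an equation or an input atom. Then $\Gamma(\eta,v)$ includes a line (H2) or (H3), respectively.

\smallskip
\noindent\emph{Case 2:} $\F$ is a conjunction or a disjunction. One of its two parts is true over $A$ and false over $B$, and the induction hypothesis applies to it.

\smallskip
\noindent\emph{Case 3:} $\F=\exists\X\,\F'$. Choose a witness $a\in A$. For each $e\in B$ the induction hypothesis gives $\Gamma(\eta,v)\cup\{\neg x_{a,e}\}$. Cut these lines with (H1).

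\smallskip
\noindent\emph{Case 4:} $\F=\mathsf H\,\E_1\cdots\E_m$. Choose $t$ as in~\eqref{call}, and let $e_i$ be the value of $\E_i$ over $B$. The value of $\mathsf H$ over $B$ is false of $\bar e$. If $\mathsf H$ is a predicate constant, then $\Gamma(t,\bar e)$ has already been derived. If it is a variable, then $\tau(t,\bar e)\in\Gamma(\eta,v)$, and $\{\tau(t,\bar e)\}\cup\Gamma(t,\bar e)$ is an axiom. In both cases we obtain $\Gamma(\eta,v)\cup\Gamma(t,\bar e)$.

It remains to remove the members of $\Gamma(t,\bar e)$. A member $\neg x_{t_i,e_i}$ comes from an individual variable $\E_i$ and already lies in $\Gamma(\eta,v)$. Every other member is $\tau(u,\bar f)$, where $\E_i=\lambda\bar\V.\F_i$, $u\in t_i$ and $e_i\,\bar f=0$. We take the variables $\bar\V$ to be new. Then $\F_i$ is true under $\eta[\bar\V\mapsto u]$ and false under $v[\bar\V\mapsto\bar f]$, so the induction hypothesis gives $\Gamma(\eta,v)\cup\Gamma(u,\bar f)$. Cuts with the axioms $\{\neg\tau(u,\bar f),\neg\varphi\}$, for $\varphi\in\Gamma(u,\bar f)$, give $\Gamma(\eta,v)\cup\{\neg\tau(u,\bar f)\}$. One more cut removes $\tau(u,\bar f)$. This proves the claim.

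\smallskip
We applied $\Gamma$ only to objects of order less than $k$, so the depth is $k-1$. Each of these objects is an individual or a part of the table. Let $\beta\ge2$ bound $|B|$ and the number of argument tuples over $B$ of each type in the normalized program. These numbers are at most $\exp_{k-1}$ of a polynomial in $|B|$, so we can take $\beta=O(\exp_k(|B|))$. Each line has size $(s\beta)^{O(1)}$. Each case makes $O(s\beta)$ appeals to the induction hypothesis and adds $(s\beta)^{O(1)}$ lines. The depth of the induction depends only on $\PP$, and the bound follows.
\end{proof}

\section{Programming with Nested Sets}\label{sets}

For the converse it is convenient to program with sets and to compile the result into $\HH$. The notation is close to Kuper's logic programming with sets~\cite{Kup90}.

A \emph{nested set} over $A$ is an individual, that is, an element of $A$, or a finite set of nested sets. Individuals have no members. Individuals and $\emptyset$ have \emph{rank} $0$, and any other set has rank one more than the largest rank of a member. The \emph{size} of a nested set is one plus the sum of the sizes of its members.

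\begin{definition}
\emph{Positive set formulas} are built from the atoms $0$, $1$, $\isset(x)$, $x\approx y$ and $\rr(\bar x)$ by $\wedge$, $\vee$, the bounded quantifiers $\forall y\in x$ and $\exists y\in x$, and the unbounded quantifier $\exists y$. The atom $\isset(x)$ says that $x$ is not an individual, $x\approx y$ says that $x$ and $y$ are the same individual, and $\rr(\bar x)$ says that $\bar x\in\rr^A$. All variables range over the nested sets of rank at most a fixed $R\ge1$. Values chosen for the unbounded quantifiers are called \emph{witnesses}.
\end{definition}

Equality is positive. Let $x=_{-1}y$ be $0$, and let $x=_iy$ be
\[
x\approx y\ \vee\ \bigl(\isset(x)\wedge\isset(y)\wedge(\forall u\in x\,\exists v\in y\ u=_{i-1}v)\wedge(\forall v\in y\,\exists u\in x\ u=_{i-1}v)\bigr).
\]
Then $=_R$ is equality on the nested sets of rank at most $R$. Membership and inclusion are therefore positive. By writing both inclusions, so are $z=\emptyset$, $z=\{x,y\}$, $z=x\cup y$, $z=(x,y)$ for Kuratowski pairs, and $z=x\times y$. The power set is positive too, because $z=\wp(x)$ is equivalent to
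\[
\emptyset\in z\ \wedge\ \forall u\in z\,(\isset(u)\wedge u\subseteq x)\ \wedge\ \forall u\in z\,\forall v\in x\ (u\cup\{v\}\in z).
\]
We require the arguments of $\cup$, $\times$ and $\wp$ to be sets. Terms built from these operations, and finite von Neumann numerals, will be used freely. A term is eliminated by introducing its value as a witness.

\begin{definition}
A \emph{set program} consists of a rank bound $R$ and a positive set formula $\varphi(S,x)$. A \emph{derivation} over $A$ is a sequence $x_1,\dots,x_m$ of nested sets of rank less than $R$ such that $x_m=\emptyset$ and each $\varphi(\{x_1,\dots,x_{i-1}\},x_i)$ is true. Its \emph{cost} is at most $s$ if the sizes of the $x_i$ add up to at most $s$, and these formulas are true with witnesses of size at most $s$.
\end{definition}

We present set programs as lists of rules. An atom $\mathtt q(\bar x)$ stands for the tuple $(q,\bar x)$, where $q$ is a numeral reserved for $\mathtt q$, and $\goal$ stands for $\emptyset$. In a rule body, an atom means that its tuple belongs to $S$. The formula $\varphi(S,x)$ says that $x$ is the head of an instance of a rule whose body is true.

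\begin{lemma}[Compilation Lemma]\label{compile}
For every set program there are a program $\PP$ and a constant $c$ such that $\PP$ accepts $A$ iff the set program has a derivation over $A$. If there is a derivation of cost at most $s$, then $\sld_\PP(A)\le(s+1)^c$.
\end{lemma}

The proof, which represents a set by its two bounded quantifiers, is given in Appendix~\ref{app-compile}.

\section{Sufficiency of the Conditions}\label{sufficiency}

Fix an elementary query $\Q$ that is closed under homomorphisms, a verifier for $\Q$, and numbers $d$ and $j$. Extend the verifier so that it also accepts a string $w$ whenever a fixed elementary decision procedure for $\Q$ accepts the database within $|w|$ steps. Then, for some $e$, every $B\in\Q$ has a certificate of length at most $\exp_e(|B|)$.

Choose $J$ so large that, for every $m\ge0$, the number $\exp_J(m)$ is at least each of
\begin{equation}\label{J}
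\exp_e(2^m),\qquad\exp_j(2^m),\qquad\text{the number of databases on subsets of a $2^m$-element set.}
\end{equation}
The ranks of all nested sets that we construct below are bounded independently of $A$, and we take $R$ greater than this bound.

\subsection{Rulers and Certificates}

\begin{definition}
A \emph{ruler} is a pair $(N,D)$ in which $N$ is a set of subsets of $A$ and $D$ is a strict linear order on $N$.
\end{definition}

Our program will never test that a pair is a ruler. The formulas of this subsection and the next have their intended meaning when it is one, and we claim nothing about them otherwise.

Let $\wp^0(N)=N$ and $\wp^{i+1}(N)=\wp(\wp^i(N))$, so that $\wp^i(N)$ has $\exp_i(|N|)$ members. Membership in it can be expressed without constructing it, since $x\in\wp^{i+1}(N)$ iff $\isset(x)\wedge\forall y\in x\ (y\in\wp^i(N))$. Define
\[
\begin{array}{lcl}
x\ne_0y&:=&(x,y)\in D\vee(y,x)\in D,\\
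x\ne_{i+1}y&:=&(\exists u\in x\,\forall v\in y\ u\ne_iv)\vee(\exists v\in y\,\forall u\in x\ u\ne_iv).
\end{array}
\]
For a ruler, $\ne_i$ is inequality on $\wp^i(N)$.

It follows that every first-order property of relations on a set $X\subseteq\wp^i(N)$ is positive. To see this, push negations to the atoms and bound the quantifiers by $X$. Replace a negated equation by $\ne_i$. Replace a negated atom by the statement that each tuple of the relation differs from the given tuple in some coordinate.

A database can be coded as the tuple of its domain and its relations. A \emph{database over $N$} is one whose domain is a non-empty subset of $\wp(N)$. Every database with at most $2^{|N|}$ elements is isomorphic to a database over $N$.

\begin{lemma}\label{yes}
There are positive set formulas $\yes(N,D,B)$ and $\yes_{\rm in}(N,D,W)$ with the following properties. Let $(N,D)$ be a ruler. For the first formula let $B$ be a database over $N$. For the second let $\emptyset\ne W\subseteq A$ and $B=A|W$.
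\begin{enumerate}
\item If the formula is true, then $B\in\Q$.
\item If $|B|\le t\le\exp_J(|N|)$ and $B$ has a certificate of length at most $t$, then the formula is true with witnesses of size polynomial in $t+|A|+|N|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the finite structures $(X,C)$ in which $C$ is a database on a subset of $X$ and has a certificate of length at most $|X|$. This class is closed under isomorphism and is in NP. By Fagin's theorem~\cite{Fag74}, there is a first-order sentence $\psi$ such that $(X,C)$ is in the class iff $(X,C,\bar Z)\models\psi$ for some relations $\bar Z$ on $X$.

Both formulas say that there are a set $X\subseteq\wp^J(N)$, a structure $(X,C,\bar Z)$ that satisfies $\psi$, and a homomorphism $g$ from $C$ to $B$. We have seen that the part concerning $\psi$ is positive. The homomorphism is a subset of the product of the two domains. Totality and preservation of facts are positive conditions on $g$; in $\yes_{\rm in}$ the facts of $B$ are tested by input atoms. Functionality is expressed by
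\[ \forall(x,y)\in g\ \forall(x',y')\in g\ (x\ne_Jx'\vee y=y'). \]
If the formula is true, then $C\in\Q$, and hence $B\in\Q$.

For the second statement we need $t$ small members of $\wp^J(N)$. We claim that if $t\le\exp_i(|N|)$, then $\wp^i(N)$ has $t$ members of size at most $(t+1)^i(|A|+1)$. This is clear if $i=0$ or $t=0$. Otherwise take $\lceil\log_2t\rceil$ members of $\wp^{i-1}(N)$ from the induction hypothesis, and form $t$ different sets of them. Now let $X$ consist of $t$ such members of $\wp^J(N)$, let $C$ be a copy of $B$ on a subset of $X$, and let $g$ be the isomorphism. All remaining witnesses are built from $X$ and the arguments by a bounded number of products, tuples and choices of subsets, so they have polynomial size.
\end{proof}

\subsection{Checking Frege Refutations}

Code $x_{a,e}$ and $\neg x_{a,e}$ by $(0,(a,e))$ and $(1,(a,e))$. Code $\bigwedge\Phi$ and $\neg\bigwedge\Phi$ by $(2,\Phi')$ and $(3,\Phi')$, where $\Phi'$ is the set of the codes of the members of $\Phi$. The coding is injective, and we identify formulas with their codes.

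Given $W$ and $B$, the property of being a formula of depth at most $d$ in the variables $x_{a,e}$ with $a\in W$ and $e\in B$ is positive, by induction on $d$. So is the relation $\mathrm{neg}(\varphi,\varphi')$, which says that $\varphi$ is such a formula and $\varphi'$ is its negation.

For a ruler $(N,D)$ and a database $B$ over $N$, let $\mathrm{initial}(\Delta)$ say that $\Delta$ is an axiom made of such formulas, or a line of $\Hom(A|W,B)$. This is positive as well. The axioms and (H1) need only membership, equality and bounded quantifiers. In (H2) we use $\ne_1$. In (H3) we use the input atom $\rr(\bar a)$, and $\bar e\notin\rr^B$ is a first-order property of $B$. No inequality between individuals is required.

Write $\bar z$ for $N,D,W,B$, which are parameters of $\mathrm{initial}$ and $\mathrm{neg}$. Our set program has the rules
\[
\begin{array}{lcl}
\lin(\bar z,\Gamma)&\leftarrow&\exists\Delta\,(\mathrm{initial}(\Delta)\wedge\Delta\subseteq\Gamma)\\[2pt]
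\lin(\bar z,\Gamma)&\leftarrow&\exists\varphi\,\exists\varphi'\,\exists\Gamma_1\exists\Gamma_2\,\bigl(\mathrm{neg}(\varphi,\varphi')\wedge\lin(\bar z,\Gamma_1)\wedge\lin(\bar z,\Gamma_2)\\
&&\qquad\qquad{}\wedge\Gamma_1\subseteq\Gamma\cup\{\varphi\}\wedge\Gamma_2\subseteq\Gamma\cup\{\varphi'\}\bigr)
\end{array}
\]
and no other rules for $\lin$.

\begin{lemma}\label{line}
Let $(N,D)$ be a ruler, let $B$ be a database over $N$, and let $\emptyset\ne W\subseteq A$.
\begin{enumerate}
\item If $\lin(\bar z,\emptyset)$ occurs in a derivation, then $A|W$ has no homomorphism to $B$.
\item If $\Hom(A|W,B)$ has a Frege refutation of depth $d$ and size $t$, then $\lin(\bar z,\emptyset)$ can be derived at a cost polynomial in $t+|A|+|N|+|B|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $h$ is a homomorphism, and make $x_{a,e}$ true iff $h(a)=e$. By induction along the derivation, whenever $\lin(\bar z,\Gamma)$ occurs, $\Gamma$ contains a true formula. So $\Gamma\ne\emptyset$. For the second statement, list the lines of the refutation in order. The code of a variable has size $O((|N|+1)(|A|+1))$.
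\end{proof}

\subsection{The Halving Search}

The remaining rules are the following:
\[
\begin{array}{llcl}
\text{(G)}&\goal&\leftarrow&\exists W\,\bigl((\exists a\in W\ 1)\wedge(\forall a\in W\ a\approx a)\wedge\search(W,W,\emptyset,\emptyset)\bigr)\\[4pt]
\text{(S1)}&\search(W,U,N,D)&\leftarrow&\exists U_1\exists U_2\,\Bigl(U=U_1\cup U_2\wedge\bigwedge_{i=1,2}\bigl(\search(W,U_i,N,D)\\
&&&\qquad{}\wedge\search(W,U_i,N\cup\{U\},D\cup(N\times\{U\}))\bigr)\Bigr)\\[4pt]
\text{(S2)}&\search(W,U,N,D)&\leftarrow&\yes_{\rm in}(N,D,W)\\[4pt]
\text{(S3)}&\search(W,U,N,D)&\leftarrow&(\exists a\ U=\{a\})\wedge{}\\
&&&\forall B\text{ over }N\,\bigl(\yes(N,D,B)\vee\lin(N,D,W,B,\emptyset)\bigr)
\end{array}
\]
The quantifier in (S3) is positive. If the input predicates have arities $m_1,\dots,m_l$, it abbreviates
\[ \forall Y\in\wp(\wp(N))\,\bigl(Y=\emptyset\vee\forall Z_1\in\wp(Y^{m_1})\cdots\forall Z_l\in\wp(Y^{m_l})\ \cdots\bigr), \]
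with $B=(Y,Z_1,\dots,Z_l)$.

\begin{lemma}[Soundness]\label{sound}
If the set program has a derivation over $A$, then $A\in\Q$.
\end{lemma}
\begin{proof}
Call an atom $\search(W,U,N,D)$ \emph{truthful} if the following hold:
\begin{itemize}
\item $\emptyset\ne U\subseteq W\subseteq A$;
\item $(N,D)$ is a ruler, and every member of $N$ is a proper superset of $U$;
\item $|W|\le2^{|N|}\,|U|$.
\end{itemize}
The atom used in rule (G) is truthful. Consider the first truthful atom of the derivation, and the rule that justifies it.

\smallskip
\noindent\emph{Case 1:} The rule is (S1). Choose $i$ with $|U_i|\ge|U|/2$. If $U_i=U$, then $\search(W,U_i,N,D)$ is an earlier truthful atom. Suppose that $U_i\subsetneq U$. Since $U\notin N$, the relation $D\cup(N\times\{U\})$ is a strict linear order on $N\cup\{U\}$. All members of this set properly contain $U_i$, and $|W|\le2^{|N|+1}|U_i|$. So the other premise for $i$ is an earlier truthful atom. This case is therefore impossible.

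\smallskip
\noindent\emph{Case 2:} The rule is (S2). Then $A|W\in\Q$ by Lemma~\ref{yes}.

\smallskip
\noindent\emph{Case 3:} The rule is (S3). Then $|W|\le2^{|N|}$, so $A|W$ is isomorphic to some database $B$ over $N$. By Lemma~\ref{line}, the atom $\lin(N,D,W,B,\emptyset)$ does not occur. Hence $\yes(N,D,B)$ is true, and again $A|W\in\Q$.

\smallskip
The inclusion of $A|W$ in $A$ is a homomorphism, so $A\in\Q$.
\end{proof}

\begin{lemma}[Completeness]\label{complete}
Let $A\in\Q$ and $|A|<s\le s'$. Assume that $A$ has a certificate of length at most $s$. Assume also that, for every $B\notin\Q$ with $\exp_j(|B|)\le s$, the set $\Hom(A,B)$ has a Frege refutation of depth $d$ and size at most $s'$. Then there is a derivation over $A$ of cost $(s')^{O(1)}$.
\end{lemma}
\begin{proof}
Let $n=|A|$ and $W=A$. We build a tree of atoms with root $\search(W,W,\emptyset,\emptyset)$. If $|U|>1$, split $U$ into two disjoint parts whose sizes differ by at most one, and take the four premises of (S1) as the children. The height is $\lceil\log_2n\rceil$, so there are $O(n^2)$ nodes. The sets $U$ decrease strictly along every branch. Therefore $(N,D)$ is a ruler at \emph{every} node, and $|N|\le\lceil\log_2n\rceil$. It remains to justify the leaves. Consider one, and let $m=|N|$.

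\smallskip
\noindent\emph{Case 1:} $s\le\exp_J(m)$. Apply (S2), using Lemma~\ref{yes} with $t=s$.

\smallskip
\noindent\emph{Case 2:} $\exp_J(m)<s$. We apply (S3). By~\eqref{J} there are fewer than $s$ databases over $N$, so the power sets in the quantifier have size polynomial in $s$. Let $B$ be one of these databases; then $|B|\le2^m$. If $B\in\Q$, use Lemma~\ref{yes} with $t=\exp_e(2^m)\le\exp_J(m)<s$. If $B\notin\Q$, then $\exp_j(|B|)\le\exp_J(m)<s$, so the assumption supplies a Frege refutation. Lemma~\ref{line} turns it into a derivation of $\lin(N,D,W,B,\emptyset)$.

\smallskip
List all the $\lin$ atoms first, then the nodes of the tree with children before parents, and finally $\goal$. There are polynomially many atoms, and all atoms and witnesses have size polynomial in $s'$.
\end{proof}

\begin{theorem}[Synthesis]\label{synthesis}
Let $\Q$ be an elementary query closed under homomorphisms. For every verifier of $\Q$ and all $d$ and $j$, there is a program $\PP$ that defines $\Q$ and satisfies $\sld_\PP(A)\le(s')^{O(1)}$ whenever $A$, $s$ and $s'$ meet the assumptions of Lemma~\ref{complete}.
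\end{theorem}
\begin{proof}
Compile the set program by Lemma~\ref{compile}. By Lemma~\ref{sound}, the result accepts only members of $\Q$. A member of $\Q$ has no homomorphism to a non-member, so it meets the assumptions of Lemma~\ref{complete} for some $s$ and $s'$, and it is accepted. The bound follows from Lemmas~\ref{complete} and~\ref{compile}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Statement 1 implies statement 2 by Lemma~\ref{sld-to-table}.

Assume statement 2. Lemma~\ref{check} gives (a), and it gives (b) with tables as certificates. Lemma~\ref{table-to-frege} gives (c), since $\exp_k(m)^c\le\exp_j(m)$ for all $m\ge1$ when $j$ is large enough.

Assume statement 3. By (c) and the soundness of Frege refutations, $\Q$ is closed under homomorphisms. Take the program of Theorem~\ref{synthesis}. For a large enough constant $c$, every $A\in\Q$ meets the assumptions of Lemma~\ref{complete} with $s=\ell(A)^c$ and $s'=s^2$. This gives statement 1.
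\end{proof}

\section{Consequences}\label{consequences}

\subsection{Replacing Data Structures by Predicates}

Treewidth refers to tree decompositions in which the elements of each fact lie in a common bag. The following observation is standard; compare~\cite{AKV04}.

\begin{lemma}\label{treewidth}
If $A$ has treewidth $w$ and no homomorphism to $B$, then $\Hom(A,B)$ has a refutation of depth $0$ and size at most $|B|^{w+1}(|A|+|B|)^{O(1)}$.
\end{lemma}
\begin{proof}
Take a nice tree decomposition of polynomial size, with empty bags at the root and at the leaves. Consider a node with bag $S$, and a map $g:S\to B$ that does not extend to a homomorphism on the elements occurring at or below that node. We derive the line $\{\neg x_{a,g(a)}\mid a\in S\}$. At an introduce or join node, it includes a line (H3) or a line derived at a child. At a forget node, it follows from $|B|$ lines of the child by cuts with (H1). The root gives the empty line.
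\end{proof}

\begin{corollary}\label{cor-treewidth}
Let $\Q$ be an elementary query closed under homomorphisms, and fix a verifier for it. There is a program $\PP$ defining $\Q$ such that
\[ \sld_\PP(A)\le(s\cdot(w+1)!)^{O(1)} \]
whenever $A$ has treewidth $w$ and a certificate of length at most $s$, where $s>|A|$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{synthesis} with $d=0$ and $j=1$. If $2^{|B|}\le s$, then the exponential series gives $|B|^{w+1}\le(w+1)!\cdot4^{|B|}\le(w+1)!\cdot s^2$. Now use Lemma~\ref{treewidth}.
\end{proof}

For a query in NP, the refutations are thus polynomial up to treewidth $O(\log n/\log\log n)$, where $n=|A|$.

Suppose next that an elementary query is defined by a first-order Horn program \emph{with} function symbols, whose constants are not elements of the database. The query is closed under homomorphisms. The list of clauses used in a leftmost refutation is a certificate, since it can be checked by solving one unification problem. So, on databases of bounded treewidth, the function symbols can be replaced by higher-order predicates, with refutations polynomial in $|A|$ and the original length.

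\subsection{Pebble Games}

We recall the existential $w$-pebble game~\cite{KV95} through its winning positions. A partial map from $A$ to $B$ with at most $w$ arguments is \emph{losing} if this follows from three rules. A map that violates a fact is losing. A map with a losing restriction is losing. A map with fewer than $w$ arguments is losing if, for some new argument $a$, all its extensions to $a$ are losing.

A query is \emph{preserved by the $w$-pebble game} if the empty map is losing whenever $A\in\Q$ and $B\notin\Q$. Every first-order program defines such a query, for some $w$. The converse fails even within polynomial time, for example for the path queries of~\cite{DK08}.

\begin{corollary}
A query that is preserved by the $w$-pebble game for some $w$ is feasible iff it is in NP.
\end{corollary}
\begin{proof}
For each losing map $g$, derive $\{\neg x_{a,g(a)}\mid a\in\mathrm{dom}(g)\}$. The three rules correspond to (H3), to enlarging a line, and to cuts with (H1). For fixed $w$ the resulting refutation has size polynomial in $|A|+|B|$. So condition (c) of Theorem~\ref{main} holds.
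\end{proof}

\subsection{Optimal Programs}

\begin{corollary}
Let $\Q$ be a homomorphism-closed query in NP, and let $k\ge1$. There is a program $\PP_k$ defining $\Q$ with the following property. For every program $\PP$ of order at most $k$ that accepts only members of $\Q$, there is a $c$ such that, for all $A$,
\[ \sld_{\PP_k}(A)\le\bigl(|A|+\min\{\sld_\PP(A),\tab_\PP(A)\}\bigr)^c. \]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{synthesis} to a verifier with polynomial certificates, with $d=k-1$ and $j=k$. By Lemma~\ref{sld-to-table} it suffices to consider a table of $\PP$ over $A$, say of size $t$. Then $A\in\Q$. Let $s=(|A|+1)^{O(1)}$ exceed $|A|$ and the length of a certificate. If $B\notin\Q$ and $\exp_k(|B|)\le s$, then $\PP$ does not accept $B$, and Lemma~\ref{table-to-frege} gives a refutation of size $(ts)^{O(1)}$. So we can take $s'=(ts)^{O(1)}$.
\end{proof}

\subsection{The Elementary Threshold}

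We use one lower bound from proof complexity. For odd $g\ge3$, the Tseitin formula of the $g\times g$ torus has a variable for each of the $2g^2$ edges. Its clauses say that the four variables at each vertex have odd sum. It is unsatisfiable.

\begin{theorem}[H{\aa}stad~\cite{Has21}; see also~\cite{HR22}]\label{hastad}
For every $d$ there is a $\delta>0$ such that, for all sufficiently large odd $g$, every depth-$d$ Frege refutation of this formula has size at least $2^{g^\delta}$.
\end{theorem}

Take a binary input predicate $\mathtt{edge}$ and two $4$-ary input predicates $\mathtt{sum}_0$ and $\mathtt{sum}_1$. Read a fact $\mathtt{sum}_i(a_1,\dots,a_4)$ as the equation $a_1+\dots+a_4=i$ modulo $2$. Let $f$ be a non-decreasing function on the positive integers such that $n\le f(m)$ is decidable in time polynomial in $n+m$. Define $A\in\Q_f$ iff one of the following holds:
\begin{itemize}
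\item $\mathtt{edge}^A$ has a loop;
\item for some $m\ge1$, $\mathtt{edge}^A$ has a clique of $m$ elements, and the equations of $A$ have an unsolvable subsystem with at most $f(m)$ unknowns.
\end{itemize}
This query is in NP. It is closed under homomorphisms, because a homomorphism either creates a loop or is injective on the clique, and the image of an unsolvable system is unsolvable.

\begin{theorem}
For every such $f$, the query $\Q_f$ is feasible iff $f\le\exp_j$ for some $j$. In either case there is a computable function $h$ such that, for all $A\in\Q_f$ and $B\notin\Q_f$, the set $\Hom(A,B)$ has a refutation of depth $0$ and size at most $h(|B|)$.
\end{theorem}
\begin{proof}
Let $A\in\Q_f$, $B\notin\Q_f$ and $b=|B|$. We find a restriction of $A$ with at most $b+1+f(b)$ elements that has no homomorphism to $B$. If $A$ has a loop or a clique of $b+1$ elements, take that, since $B$ has no loop. Otherwise $A\in\Q_f$ is witnessed by some $m\le b$. The clique and the unknowns of the subsystem then form a member of $\Q_f$ of the required size. Lemma~\ref{treewidth}, applied to this restriction, gives $h$. If $f$ has an elementary bound, then so does $h$, and $\Q_f$ is feasible by Theorem~\ref{main}.

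Conversely, assume that $\Q_f$ is feasible, and take $d$ and $j$ from condition (c). Let $g\ge3$ be odd with $2g^2\le f(m)$. Let $A$ be the disjoint union of a loopless $m$-clique $K$ and the Tseitin equations of the $g\times g$ torus. Let $B$ be the disjoint union of $K$ and the set $\{0,1\}$, with all true equations on $\{0,1\}$ as facts. Then $A\in\Q_f$ and $B\notin\Q_f$.

In a refutation of $\Hom(A,B)$, make $x_{a,a}$ true for $a\in K$. For each unknown $a$, replace $x_{a,1}$ by a variable $y_a$ and $x_{a,0}$ by $\neg y_a$. Make all other variables false. Every line of $\Hom(A,B)$ becomes trivially true or becomes a Tseitin clause. By Theorem~\ref{hastad}, there is a $\delta>0$ such that, for all sufficiently large such $g$,
\[ 2^{g^\delta}\le\bigl(\exp_j(m+2)\cdot(m+2g^2+1)\bigr)^{O(1)}. \]
This bounds $g$ by an elementary function of $m$. The bound holds for the largest odd $g$ with $2g^2\le f(m)$, so $f$ has an elementary bound too.
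\end{proof}

In particular, $\exp_j$ in condition (c) cannot be replaced by an arbitrary computable function.

\section{Related Work}\label{related}

\noindent\textbf{Higher-order Datalog:} The language, its semantics and its proof procedure are those of~\cite{CHRW13}. The closest results on expressiveness are the capture of $k$-EXPTIME on ordered databases~\cite{CNR19} and its extensions to programs with negation, which need no order~\cite{CKNR25,CKR26}. Jin and Mathur~\cite{JM26} obtain similar results for formulas generated by recursion schemes over ordered structures. These works classify programs by their order or by the form of their recursion, and their simulations can tell individuals apart. We classify queries by the length of refutations, and the lack of inequality is the main difficulty. Obtaining many addresses from few by iterating the power set is the counter technique of Jones~\cite{Jon01} and of~\cite{CNR19}.

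\smallskip
\noindent\textbf{Closure under homomorphisms:} Feder and Vardi~\cite{FV03} remove inequality and negated inputs from homomorphism-closed Datalog programs. Rudolph and Thomazo~\cite{RT15} and Bourgaux et al.~\cite{BCKRT21} capture the recursively enumerable and the decidable homomorphism-closed queries by existential rules, which can create new elements. They make up for the missing inequality by considering all ways of identifying elements, and the idea of making one computation correct for all homomorphic images comes from there. That enumeration is exponential. Section~\ref{sufficiency} replaces it by a search with quadratically many branches.

\smallskip
\noindent\textbf{Proof complexity:} Atserias, Kolaitis and Vardi~\cite{AKV04} relate pebble games and treewidth to refutations of constraint satisfaction problems. Atserias and Ochremiak~\cite{AO19} study refutations of $\Hom(A,B)$ for a fixed $B$, and prove a gap between resolution of constant width and bounded-depth Frege. In Theorem~\ref{main}, $B$ ranges over all non-members of an arbitrary query and acts as a parameter. Lemma~\ref{table-to-frege} is a propositional translation in the style of Paris and Wilkie; see~\cite{Kra19}. Describing an argument by the calls made to it, as in Appendix~\ref{app-tables}, is the usual way of extracting intersection types from a computation; see for example~\cite{Kob13}.

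\section{Future Work}\label{future}

The order of the synthesized program depends on $d$, on $j$ and on the query, and we have not tried to minimize it. It would be interesting to characterize the queries that are feasible at order two. Our programs also rely on good nondeterministic choices, and we do not know which queries admit a program whose refutations a fixed search strategy finds in polynomial time. Finally, one may ask whether condition (c) holds for every homomorphism-closed query of least fixed-point logic. By Theorem~\ref{main}, all such queries would then be feasible, although they are not all definable in Datalog~\cite{DK08}.

\appendix

\section{Proof of Lemma~\ref{sld-to-table}}\label{app-tables}

We first remove the free variables from refutations.

\begin{definition}
A \emph{ground proof} from $\PP_A$ is a finite tree of closed formulas, which may contain elements of $A$ as constants. Each node and its children must match a row of the following table:
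\[
\begin{array}{l|l}
\text{node}&\text{children}\\\hline
\mathsf 1\ \text{ or }\ a\approx a&\text{none}\\
\p\,\bar\E&\E\,\bar\E,\text{ where }\p\leftarrow\E\text{ is in }\PP_A\\
(\lambda\V.\E)\,\E'\,\bar\E&\E\{\V/\E'\}\,\bar\E\\
(\E\bigvee_\pi\E')\,\bar\E&\text{one of }\E\,\bar\E\text{ and }\E'\,\bar\E\\
(\E\bigwedge_\pi\E')\,\bar\E&\text{both }\E\,\bar\E\text{ and }\E'\,\bar\E\\
\exists\V\,\E&\E\{\V/\E'\},\text{ for a closed }\E'
\end{array}
\]
\end{definition}

\begin{lemma}\label{ground}
An SLD-refutation of $\leftarrow\goal$ of length $l$ gives a ground proof of $\goal$ with at most $2l+1$ nodes. Conversely, if all existential quantifiers of $\PP$ range over individuals, then a ground proof of $\goal$ with $m$ nodes gives an SLD-refutation of length at most $2m$.
\end{lemma}
\begin{proof}
Let a step lead from $\G$ to $\G'$ with substitution $\theta$, and let $\gamma$ replace all variables by closed expressions. We claim that a ground proof of $\G'\gamma$ gives one of $\G\theta\gamma$ with at most two more nodes.

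Unfolding, $\beta$-reduction, choosing a disjunct and dropping a quantifier each add a new root. In the last case the witness is $\V\gamma$. A template step needs no change, since $\G\theta=\G'$. A unification step replaces the leaf $\mathsf 1$ by a leaf $a\approx a$. Distributing arguments over $\bigwedge_\pi$ changes only the label of the root. Deleting $\Box$ adds a root and a leaf. For a step inside a conjunct, treat the corresponding subtree by induction. This proves the claim. Applying it backwards from $\Box$ gives the first statement.

For the converse, follow the ground proof depth first. When a quantifier is dropped, use a new variable and record in a substitution $\gamma$ the constant that the ground proof uses. The current goal, under $\gamma$, is then always a conjunction of the pending nodes and of solved conjuncts. Only individual variables are free, so the selected formula has the same shape as its node and admits the same step. A selected equation is unified by $\gamma$. It therefore has an idempotent most general unifier $\theta$, and $\theta\gamma=\gamma$, so the invariant is preserved. Each node accounts for at most two steps.
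\end{proof}

\noindent\textbf{Lemma~\ref{sld-to-table}.} \emph{For every program $\PP$ we have $\tab_\PP(A)\le(\sld_\PP(A)+1)^{O(1)}$.}

\begin{proof}
Take a ground proof from Lemma~\ref{ground}, and list its nodes as $\G_1,\dots,\G_m$ with children before parents. For a closed expression $\E$ and $0\le i\le m$, define a basic object $\ob_i(\E)$ by recursion on the type of $\E$. For individuals, $\ob_i(a)=a$. For predicate types,
\[ \ob_i(\E)=\{\ob_l(\bar\E)\mid l\le i\text{ and }\G_l\text{ is }\E\,\bar\E\}, \]
where $\ob_l$ is applied to each component of $\bar\E$. These sets grow with $i$. Let $I_i$ interpret each non-input predicate $\p$ by $[\ob_i(\p)]$.

\smallskip
\noindent\emph{Claim.} Let $\E$ be a subexpression of a clause body of $\PP$, and let $\gamma$ replace its free variables by closed expressions. Put $s_i(\V)=[\ob_i(\V\gamma)]$. Then $[\ob_i(\E\gamma)]\sqsubseteq\sem\E_{s_i}(I_i)$ for every $i$.

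\smallskip
The proof is by induction on $\E$, for all $\gamma$ and $i$. Variables and non-input predicates satisfy the claim by definition. In the other cases, by~\eqref{below} and monotonicity, it suffices to show that
\[ \sem\E_{s_l}(I_l)\,[\ob_l(\bar\E)]=1\qquad\text{whenever $\G_l$ is }(\E\gamma)\,\bar\E. \]

\noindent\emph{Case 1:} $\E$ is a truth value, an equation or an input predicate. No node is $\mathsf 0$, and an equation occurs only as $a\approx a$. An atom $\rr\,\bar a$ has a ground proof only if $\bar a\in\rr^A$.

\smallskip
\noindent\emph{Case 2:} $\E=\E'\E''$. Then $\G_l$ is $(\E'\gamma)(\E''\gamma)\,\bar\E$. By the induction hypothesis for $\E'$, the function $\sem{\E'}_{s_l}(I_l)$ is true of $[\ob_l(\E''\gamma)],[\ob_l(\bar\E)]$. By the induction hypothesis for $\E''$, the first argument is below $\sem{\E''}_{s_l}(I_l)$. Monotonicity completes the case.

\smallskip
\noindent\emph{Case 3:} $\E=\lambda\V.\E'$. Write $\bar\E=\E_1\bar\E'$, and extend $\gamma$ to $\gamma'$ by $\V/\E_1$. The child of $\G_l$ is $\G_h=(\E'\gamma')\,\bar\E'$, for some $h<l$. The induction hypothesis for $\E'$, $\gamma'$ and $h$ says that $\sem\E_{s_h}(I_h)$ is true of $[\ob_h(\E_1)],[\ob_h(\bar\E')]$. By monotonicity we may replace $h$ by $l$.

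\smallskip
\noindent\emph{Case 4:} $\E$ is a conjunction, a disjunction or an existential formula. Apply the induction hypothesis at the children of $\G_l$, extending $\gamma$ by the witness in the last case. Then increase the index to $l$ as in Case 3. This proves the claim.

\smallskip
For each $i$ such that $\G_i$ is $\p\,\bar\E$ with $\p$ a non-input predicate, form the entry $(\p,\ob_i(\bar\E))$. The earlier entries generate exactly $I_{i-1}$. The child of $\G_i$ is $\G_h=\E\,\bar\E$, for a clause $\p\leftarrow\E$ and some $h<i$. The claim gives $\sem\E(I_h)\,[\ob_h(\bar\E)]=1$, and hence $\sem\E(I_{i-1})\,[\ob_i(\bar\E)]=1$. So the entries form a table.

Each set $\ob_i(\E)$ has at most $m$ tuples, whose components have lower order. If $\PP$ has order $k$, the table therefore has size $O(m^k)$.
\end{proof}

\section{Proof of Lemma~\ref{compile}}\label{app-compile}

\noindent\textbf{Lemma~\ref{compile}.} \emph{For every set program there are a program $\PP$ and a constant $c$ such that $\PP$ accepts $A$ iff the set program has a derivation over $A$. If there is a derivation of cost at most $s$, then $\sld_\PP(A)\le(s+1)^c$.}

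\begin{proof}
Let the set program be $(R,\varphi)$. We write $\bot$ and $\top$ for $\lambda\bar\V.\mathsf 0$ and $\lambda\bar\V.\mathsf 1$ at any predicate type.

\smallskip
\noindent\emph{Representing nested sets.} Let $\sigma_{-1}=o$ and $\sigma_i=(\iota\to o)\to(\sigma_{i-1}\to\sigma_{i-1}\to o)\to o$. An \emph{$i$-representation} of a nested set of rank at most $i$ is a pair of closed expressions of type $\sigma_i$, obtained as follows. An individual $a$ is represented by two copies of $\lambda\QQ\,\F.\,\QQ\,a$. The empty set is represented by $(\top,\bot)$. If $i\ge1$, $(\U,\V)$ is an $i$-representation of a set $x$, and $(\U',\V')$ is an $(i-1)$-representation of $y\notin x$, then $x\cup\{y\}$ is represented by
\[
\U^+=\lambda\QQ\,\F.\,(\U\,\QQ\,\F\wedge\F\,\U'\,\V'),\qquad
\V^+=\lambda\QQ\,\F.\,(\V\,\QQ\,\F\vee\F\,\U'\,\V').
\]
For a set, the two components say that $\F$ holds of all members and of some member. Hence all $i$-representations of $x$ have the same pair of values $\rep_i(x)$. The pair $(\U^+,\V^+)$ has the value $\rep_i(x\cup\{y\})$ also when $y\in x$.

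\smallskip
\noindent\emph{Guessing nested sets.} For $0\le i\le R$, the program $\PP$ has the following clauses, the last one only if $i\ge1$:
\[
\begin{array}{lcl}
\mathtt{any}_i\,\K&\leftarrow&\exists\X\,(\K\,(\lambda\QQ\,\F.\,\QQ\,\X)\,(\lambda\QQ\,\F.\,\QQ\,\X))\\
\mathtt{any}_i\,\K&\leftarrow&\mathtt{grow}_i\,\K\\
\mathtt{grow}_i\,\K&\leftarrow&\K\,\top\,\bot\\
\mathtt{grow}_i\,\K&\leftarrow&\mathtt{grow}_i\,(\lambda\U\,\V.\,\mathtt{any}_{i-1}\,(\lambda\U'\,\V'.\,\K\,\U^+\,\V^+))
\end{array}
\]
In the minimum model, $\mathtt{any}_i$ is true of $K$ iff $K$ is true of $\rep_i(x)$ for some $x$ of rank at most $i$. The same holds for $\mathtt{grow}_i$ with $x$ restricted to sets. Indeed, this interpretation satisfies the clauses, which gives one direction. The other follows by induction on the size of $x$.

\smallskip
\noindent\emph{Translating formulas.} Give level $R$ to the free variables and to the variables of unbounded quantifiers. In $\forall y\in x$ and $\exists y\in x$, give $y$ the level of $x$ minus one. If $x$ has level $0$, replace the quantified formula by $1$ or $0$, respectively. A variable $x$ of level $i$ becomes two variables $\U_x,\V_x$ of type $\sigma_i$. Write $\mathrm{is}(x,\X)$ for $\V_x\,(\lambda\Y.\,\Y\approx\X)\,\bot$, which says that $x$ is the individual $\X$. The translation $\psi^*$ preserves truth values and connectives, and
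\[
\begin{array}{lcl}
\isset(x)^*&=&\U_x\,\bot\,\top\\
(x\approx y)^*&=&\exists\X\,(\mathrm{is}(x,\X)\wedge\mathrm{is}(y,\X))\\
\rr(\bar x)^*&=&\exists\bar\X\,(\rr\,\bar\X\wedge\bigwedge_l\mathrm{is}(x_l,\X_l))\\
(\forall y\in x\ \psi)^*&=&\U_x\,\top\,(\lambda\U_y\,\V_y.\,\psi^*)\\
(\exists y\in x\ \psi)^*&=&\V_x\,\bot\,(\lambda\U_y\,\V_y.\,\psi^*)\\
(\exists y\ \psi)^*&=&\mathtt{any}_R\,(\lambda\U_y\,\V_y.\,\psi^*)
\end{array}
\]
By induction on $\psi$, the formula $\psi$ is true of given nested sets, whose ranks are at most the levels of the variables, iff $\psi^*$ is true of their values under $\rep$.

\smallskip
\noindent\emph{Running a derivation.} Treat $\mathtt{run}(S')$ as a further atom, translated to $\mathtt{run}\,\U_{S'}\,\V_{S'}$. The last two clauses of $\PP$ are
\[
\begin{array}{lcl}
\goal&\leftarrow&\mathtt{run}\,\top\,\bot\\
\mathtt{run}\,\U_S\,\V_S&\leftarrow&\Bigl(\exists x\,\bigl(\varphi(S,x)\wedge(x=\emptyset\vee\exists S'\,(S'=S\cup\{x\}\wedge\mathtt{run}(S')))\bigr)\Bigr)^*
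\end{array}
\]
The predicates $\mathtt{any}_i$ and $\mathtt{grow}_i$ do not depend on $\mathtt{run}$. We can therefore compute $\mathtt{run}$ by iterating its clause with their values fixed. By induction on $n$, the $n$-th iterate is true of $\rep_R(S)$ iff, for some $1\le m\le n$, there are $x_1,\dots,x_m$ of rank less than $R$ such that $x_m=\emptyset$ and every $\varphi(S\cup\{x_1,\dots,x_{i-1}\},x_i)$ is true. For $S=\emptyset$ this is the first statement of the lemma.

\smallskip
\noindent\emph{Counting steps.} We consider ground proofs in which some leaves are left open. Let $x$ have size at most $s+1$, and let $\QQ$, $\F$, $\K$ be closed expressions. Inspection of the definitions gives the following proofs, each with $O(s)$ nodes:
\begin{itemize}
\item If $(\U,\V)$ represents a set $x$, a proof of $\U\,\QQ\,\F$ with one open leaf $\F\,\U'\,\V'$ for each member of $x$, where $(\U',\V')$ represents that member.
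\item For the same $x$ and any chosen member, a proof of $\V\,\QQ\,\F$ whose only open leaf is the one for that member.
\item If $x$ is an individual $a$, proofs of $\U\,\QQ\,\F$ and of $\V\,\QQ\,\F$ whose only open leaf is $\QQ\,a$.
\item If $x$ has rank at most $i$, a proof of $\mathtt{any}_i\,\K$ whose only open leaf is $\K\,\U\,\V$, for a representation $(\U,\V)$ of $x$. Here the number of nodes for $x\cup\{y\}$ is the number for $x$, plus the number for $y$, plus a constant.
\end{itemize}
Suppose that a positive set formula $\psi$ is true with arguments and witnesses of size at most $s+1$. By induction on $\psi$, the formula $\psi^*$, with any representations substituted for its variables, has a ground proof of size polynomial in $s$. Each quantifier contributes a factor $O(s)$, and the formula is fixed.

Each step of a derivation of cost at most $s$ thus gives a proof of polynomial size with at most one open leaf, which is the next call of $\mathtt{run}$. There are at most $s$ steps, so $\goal$ has a ground proof of polynomial size. All existential quantifiers of $\PP$ range over individuals, and Lemma~\ref{ground} completes the proof.
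\end{proof}

\end{document}
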